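\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\F}{\mathbb F}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\err}{err}

\title{Lower Bounds for Noisy Tensor Completion via Non-Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barak and Moitra gave an algorithm for completing an $n\times n\times n$ tensor that is close, in average absolute error, to a tensor of rank $r$. When the coefficients are random it needs about $n^{3/2}r$ observations, for all $r$ up to $n^{3/2-\epsilon}$. We show that for low-degree algorithms this bound fails in their general model, by a polynomial factor, at every rank $r=n^\rho$ with $0<\rho<3/2$. For instance, if $\rho\le 7/16$ then polynomials of degree $n^{\Omega(1)}$ that see $n^{3/2}r^{8/7}$ entries predict the others essentially no better than zero does.

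The construction works in every order. In order two it gives a polynomial gap between the statistical and the low-degree sample complexity of \emph{matrix} completion from uniformly random entries. The lower bounds persist if the noise is small in $\ell_q$ for any $q<2$. They disappear at $q=2$, for matrices and for third-order tensors of rank at most $\sqrt n$. Our proofs turn the non-rigidity of the Walsh--Hadamard matrix into a source of average-case hardness.
\end{abstract}

\section{Introduction}

An $n\times n$ matrix of rank $r$ has about $nr$ parameters. Under standard assumptions, efficient algorithms can fill it in from about that many random entries, even in the presence of noise \cite{SS,CT,KMO}. For third-order tensors the corresponding figure is $n^{3/2}r$. It first appeared in the work of Barak and Moitra \cite{BM}, whose model is
\begin{equation}\label{eq:model}
T=\sum_{\ell=1}^r\sigma_\ell\,a_\ell\otimes b_\ell\otimes c_\ell+\Delta .
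\end{equation}
The factors have bounded entries. The noise $\Delta$ has average absolute value $\delta$, and apart from a mild bound on its largest entry it is arbitrary. The error $\err(X)$ of a hypothesis $X$ is the average of $|X_e-T_e|$ over all entries $e$.

Barak and Moitra achieve error $2\delta+o(1)$ from roughly $n^{3/2}(r^*)^2$ observations, where $r^*=\sum_\ell|\sigma_\ell|$. For bounded coefficients this is quadratic in the rank. For Gaussian coefficients they deduce that roughly $n^{3/2}r$ observations make the error small compared to a typical entry. Later algorithms also have a linear dependence on $r$, for factors that are orthogonal, random or otherwise well conditioned \cite{PS,MS,KP}. Are such assumptions needed, or is $n^{3/2}r$ enough for every tensor that is entry-wise close to rank $r$?

Existing lower bounds explain the factor $n^{3/2}$. Barak and Moitra derive it from the difficulty of refuting random $3$-XOR, whose sum-of-squares degree is now known up to constants \cite{KMOW,ZRL}. Bangachev et al.\ \cite{BBTV} base the hardness of completing high-order tensors on lattice problems. For matrices, Hardt et al.\ \cite{HMRW} prove conditional hardness when the observed locations are adversarial and the output must have low rank. We know of no published lower bound, against a general class of algorithms and with uniformly random locations, that exceeds $n^{d/2}r$ by a polynomial factor for tensors of order $d$.\footnote{The closest results in technique are the low-degree bounds for tensor decomposition \cite{W} and for block models \cite{LG}. The latter say that a block matrix is about as hard to estimate as a general matrix of the same rank. We need an instance that is harder than its rank suggests.} Here we prove one.

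\subsection{Our Results}

Fix the order $d\ge2$. Each entry $e\in[n]^d$ is placed in the observed set $\Omega$ independently with probability $p=m/n^d$.\footnote{The lower bounds use only that a given set of $s$ entries is observed with probability $O(p)^s$, conditioned on another entry being unobserved. So they also hold for $m$ locations drawn without replacement, as in \cite{BM}.} An \emph{estimator of degree $D$} outputs a tensor $X$ whose entries are polynomials of degree at most $D$ in the observed values. The coefficients may depend in any way on $\Omega$ and on the distribution of $T$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $d\ge2$, $0<\rho<d/2$ and $r=n^\rho$. There is a $c>0$ such that for all large $n$ there is a random order $d$ tensor $T=L+\Delta$ with the following properties.
\begin{enumerate}
\item[(a)] $L$ is a sum of at most $r$ rank one terms, with factors in $\{\pm1\}^n$ and coefficients in $[-1,1]$.
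\item[(b)] Every entry has $\E T_e^2=1+o(1)$ and $\E|\Delta_e|\le n^{-c}$. With probability $1-o(1)$, all entries have $|T_e|\le\log n$ and $|\Delta_e|\le\sqrt n$.
\item[(c)] If
\[
m\le n^{d/2}\,r\cdot\min\Big\{r^{1/7},\ \big(n^{d/2}/r\big)^{1/(8d-7)}\Big\}
\]
then every estimator of degree at most $n^c$ satisfies, for every entry $e$,
\[
\E\big[(X_e-T_e)^2\mid e\notin\Omega\big]\ge(1-n^{-c})\E T_e^2 .
\]
\end{enumerate}
\end{theorem}

For $r\le n^{7/16}$ the bound is $n^{d/2}r^{8/7}$. For larger $r$ it stays polynomially above $n^{d/2}r$ until that quantity reaches the size of the tensor. In particular it covers the overcomplete range $n<r\le n^{3/2-\epsilon}$ of \cite{BM}. When $d=3$ our tensors meet the hypotheses of Theorem 1.1 of \cite{BM} with $r^*\le r$, so about $n^{3/2}r^2$ observations do suffice. What we show is that low-degree algorithms cannot replace $(r^*)^2$ by $r$ in that theorem.

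Theorem~\ref{thm:main} is unconditional, but it concerns polynomials and, as is usual in this framework \cite{SW}, squared error. For general algorithms the choice of loss is immaterial here: an output with $\E\err(X)=o(1)$ has mean squared error $o(1)$ after truncation at a slowly growing level. Low-degree bounds are a standard form of evidence against such algorithms. They are not a proof, and they can mislead on specially structured problems \cite{BHJK}.

The extra cost comes from the norm in which the noise is small, and we can locate the point at which it appears.

\begin{theorem}\label{thm:q}
For every $1\le q<2$ there is a $c=c(d,\rho,q)>0$ such that Theorem~\ref{thm:main} holds with $\E|\Delta_e|^q\le n^{-c}$ in (b), and with the condition $m\le n^{d/2+c}\,r$ in (c).
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $d=2$, or let $d=3$ and $r\le\sqrt n$. Suppose $T=L+\Delta$, where $L$ has rank at most $r$ and the entries of $T$ and of $\Delta$ have mean square at most $2$. Let $\delta$ be the average of $|\Delta_e|$. For $m\ge n^{d/2}r$ there is a polynomial time algorithm with
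\[
\E\err(X)\le\delta+O\Big(\sqrt{n^{d/2}\,r\log^3 n/m}\Big).
\]
\end{theorem}

The matrix case of Theorem~\ref{thm:upper} is essentially due to Srebro and Shraibman \cite{SS}, and the tensor case adapts the argument of \cite{COGL,BM}. We include it to show that the range of $q$ in Theorem~\ref{thm:q} is the right one.

\subsection{Our approach}

A tensor that is spread evenly over $N$ hidden, nearly orthogonal rank one terms should cost about $n^{d/2}N$ observations. We want such a tensor to be entry-wise close to a rank much smaller than $N$. Independent factors have too much entropy for this, so we correlate them. We give every index a secret label in $\F_2^t$ and apply a bent function $f$ to the sum of the labels. This produces $2^t$ rank one terms of equal weight.

Up to signs and a permutation, $f(x+y)$ is the Walsh--Hadamard matrix. Alman and Williams \cite{AW} discovered that this matrix is not rigid, and Malykhin \cite{Mal} observed that their construction gives low rank approximations in $\ell_q$ for every $q<2$. For tensors we need the approximation to be sparse in the Fourier basis. A short argument, which approximates a square root of $f$ and then squares it, gives sparsity $2^{7t/8}$ in $\ell_1$. The approximation has rare and very large entries that would expose the labels. The noise $\Delta$ erases them.

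This handles small ranks. To reach all ranks we superimpose many copies, each confined to a secret random box. The boxes would show up in the variances of the entries, so we pad each entry with a few random signs until all entries have the same distribution.\footnote{Hiding a signal by matching moments is a familiar device in statistical query lower bounds \cite{DKS}.} We analyze the result with the cumulant method of Schramm and Wein \cite{SW}.

\subsection{A Computational vs.\ Sample Complexity Gap for Matrices}

Without limits on computation, $m=nr\log^4n$ observations are enough for \emph{every} tensor with entries bounded by $\log n$ and average distance $\delta$ from rank $r$. The argument is that of \cite{SAJ}. Truncate each rank $r$ tensor at $\pm\log n$ and round its entries to multiples of $n^{-d}$. By Warren's bound on sign patterns \cite{War}, only $\exp(O(nr\log n))$ tensors arise. By Bernstein's inequality and a union bound, the one that best fits the observations has error at most $\delta+o(1)$ with high probability.

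For $d=2$, Theorem~\ref{thm:main} says that low-degree algorithms need $nr\cdot\min\{r^{1/7},(n/r)^{1/9}\}$ observations for the same class. Barak and Moitra contrast tensors with matrices, for which efficient algorithms nearly reach the statistical limit. Our result is evidence that under their notion of noise, matrices have a gap too.

Two questions remain open. We do not know the true exponent of $r$, which for $d=3$ and small $r$ is now between $8/7$ and $2$. We also do not have a reduction from a standard problem such as random $3$-XOR.

\subsection*{Organization}

Section~\ref{sec:bent} gives the sparse approximations. Section~\ref{sec:tensor} builds the tensor and shows that it is close to low rank. Section~\ref{sec:cum} bounds its cumulants and proves the lower bounds. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. Implied constants may depend on $d$, $\rho$ and $q$, and $n$ is always large.

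\section{Non-Rigidity of a Bent Function}\label{sec:bent}

Let $t$ be even and let $R=2^t$. We expand functions on $\F_2^t$ in the characters $\chi_a(w)=(-1)^{a\cdot w}$, and take norms with respect to the uniform probability measure. Writing $|w|$ for the Hamming weight, set
\[
f(w)=\operatorname{Re}\big[(1-\ii)\,\ii^{|w|}\big]\in\{\pm1\}.
\]
The Fourier coefficient of $\ii^{|w|}$ at $a$ is $(\frac{1+\ii}2)^{t-|a|}(\frac{1-\ii}2)^{|a|}$. Since $t$ is even,
\begin{equation}\label{eq:bent}
\hat f(a)=\sqrt{2/R}\,\cos\big(\pi(t-2|a|-1)/4\big)=\pm R^{-1/2}.
\end{equation}
So a good approximation to $f$ in $L_2$ must use almost all $R$ characters. Weaker norms behave differently.

\begin{definition}\label{def:adm}
An exponent $\eta\in(0,1)$ is \emph{$q$-admissible} if there is a $\zeta\in(0,\eta)$ such that, for all large even $t$, some real function $g$ with at most $R^{\eta-\zeta}$ non-zero Fourier coefficients has $\|f-g\|_q\le R^{-\zeta}$.
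\end{definition}

\begin{lemma}\label{lem:78}
The exponent $7/8$ is $1$-admissible.
\end{lemma}

\begin{proof}
Let $\phi(w)=\exp(\ii\pi|w|/4)$, so that $f=\operatorname{Re}[(1-\ii)\phi^2]$. Up to a constant phase,
\[
\phi(w)=\prod_{j=1}^t\big(\cos(\pi/8)-\ii\sin(\pi/8)(-1)^{w_j}\big).
\]
Hence the Fourier weight of $\phi$ is distributed over the degrees as a binomial with parameters $t$ and $\sin^2(\pi/8)<0.1465$. Let $\psi$ be the part of $\phi$ of degree at most $0.147t$. Hoeffding's inequality gives $\|\phi-\psi\|_2\le2^{-\Omega(t)}$. Take $g=\operatorname{Re}[(1-\ii)\psi^2]$. By Cauchy--Schwarz,
\[
\|f-g\|_1\le\sqrt2\,\|\phi-\psi\|_2\,\|\phi+\psi\|_2\le2^{-\Omega(t)}.
\]
The degree of $g$ is at most $0.294t$. So it has at most $2^{H(0.294)t}$ non-zero coefficients, where $H$ is the binary entropy, and $H(0.294)<0.874$.
\end{proof}

For other values of $q$ we use interpolation on the middle levels, an idea from \cite{AW,Mal}. See also \cite{DL}.

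\begin{lemma}\label{lem:q}
For every $1\le q<2$ there is a $q$-admissible exponent.
\end{lemma}

\begin{proof}
Let $b=\lfloor\beta t\rfloor$ for a small constant $\beta>0$. By (\ref{eq:bent}), $\sqrt R\,\hat f(a)$ is a sign that depends only on $|a|$. Let $P$ be the polynomial of degree at most $2b$ that interpolates these signs at the integers within distance $b$ of $t/2$. On $[0,t]$, Lagrange's formula gives
\[
|P|\le\sum_{j=0}^{2b}\frac{t^{2b}}{j!\,(2b-j)!}=\frac{(2t)^{2b}}{(2b)!}\le(3t/b)^{2b}.
\]
Let $h=R^{-1/2}\sum_aP(|a|)\chi_a$, so that $\|h\|_2\le(3t/b)^{2b}$. Since $P(|a|)$ has degree at most $2b$ in the bits of $a$, we have $h(w)=0$ whenever $|w|>2b$. Thus the support of $h$ has measure at most $(3t/b)^{2b}/R$, and H\"older's inequality gives
\[
\|h\|_q\le(3t/b)^{3b}R^{1/2-1/q}.
\]
This is $R^{-\Omega(1)}$ if $\beta$ is small enough. The Fourier coefficients of $g=f-h$ vanish unless $|a|$ differs from $t/2$ by more than $\beta t$. There are at most $2\exp(-2\beta^2t)R$ such $a$.
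\end{proof}

\section{Using Non-Rigidity to Build a Hard Tensor}\label{sec:tensor}

\subsection{Patches and Padding}

Fix $q\in[1,2)$ and a $q$-admissible $\eta$, with $\zeta$ and $g$ as in Definition~\ref{def:adm}. Let
\[
R_*=\min\big\{r^{1/\eta},\ (n^{d/2}/r)^{1/(d-\eta)}\big\}=n^{\Omega(1)},
\]
and let $R=2^t$ be the largest power of four that is at most $R_*$. Define $\gamma\in(0,1]$ by $\gamma^{-d}=r/R_*^\eta$. Since $R_*^d\gamma^{-d}=rR_*^{d-\eta}\le n^{d/2}$, we have
\begin{equation}\label{eq:small}
R\le\gamma\sqrt n .
\end{equation}
The remaining parameters are
\[
J=\lceil R^{\zeta/2}\gamma^{-d}\rceil,\qquad K=J\gamma^d,\qquad K_+=\lceil K+K^{3/4}\rceil,\qquad\tau=K^{-1/8}.
\]
Note that $R^{\zeta/2}\le K\le2R^{\zeta/2}\le R^\zeta$, so $K$ is a small power of $n$. We will assume that
\begin{equation}\label{eq:m}
m\le n^{d/2}\,r\,R_*^{1-\eta},\qquad\text{which implies}\qquad m\le4n^{d/2}JR/K .
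\end{equation}

A \emph{vertex} is a pair consisting of a mode in $[d]$ and an index in $[n]$. We view an entry $e$ as a set of $d$ vertices, one from each mode.

\begin{definition}[patch]
Independently for each vertex $y$, choose a uniform label $x_y\in\F_2^t$ and an independent weight $b_y$, which is a random sign with probability $\gamma$ and zero otherwise. Write $x_e=\sum_{y\in e}x_y$. The \emph{patch} $A$ is the tensor with entries
\[
A_e=f(x_e)\prod_{y\in e}b_y\in\{0,\pm1\}.
\]
\end{definition}

\begin{definition}[the hard tensor]\label{def:T}
Let $A^1,\dots,A^J$ be independent patches, and let $N_e=\sum_u(A^u_e)^2$ be the number that cover $e$. Let $P_e$ be a sum of $\max(K_+-N_e,0)$ fresh random signs, and let $W$ have independent standard Gaussian entries. Set
\[
T_e=\frac1{\sqrt K}\Big(\sum_{u=1}^JA^u_e+P_e\Big)+\tau W_e .
\]
\end{definition}

Each $N_e$ is binomial with mean $K$. Let $\mathcal B$ be the event that $N_e>K_+$ for some $e$. By the Chernoff bound,
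\begin{equation}\label{eq:bad}
\Pr[\mathcal B]\le n^d\exp(-\sqrt K/3).
\end{equation}

\subsection{The Distance to Low Rank}

Let $\tilde A^u$ be the patch $A^u$ with $f$ replaced by $g$. Set $L=K^{-1/2}\sum_u\tilde A^u$ and $\Delta=T-L$.

\begin{lemma}\label{lem:close}
Parts (a) and (b) of Theorem~\ref{thm:main} hold, and $(\E|\Delta_e|^q)^{1/q}\le5\tau$.
\end{lemma}

\begin{proof}
Each character in the expansion of $g$ contributes to $\tilde A^u$ a rank one term whose factors have entries $b_y\chi_a(x_y)\in\{0,\pm1\}$. Every such factor is the average of two sign vectors. So $L$ is a sum of at most
\[
2^dJR^{\eta-\zeta}\le2^{d+1}R^{-\zeta/2}\gamma^{-d}R^\eta\le r
\]
terms with sign factors. Their coefficients are at most $1$ in magnitude, because $|\hat g(a)|\le\|g\|_1\le2$. This proves (a).

Next we bound the three parts of $\Delta_e$. The labels are independent of the weights, and $\E N_e^2\le4K^2$. Conditioning on the weights and using the triangle inequality, $K^{-1/2}\sum_u(A^u_e-\tilde A^u_e)$ has $L_q$ norm at most $2\sqrt K\|f-g\|_q\le2\tau$. The padding satisfies
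\[
\E P_e^2/K\le(K_+-K+\sqrt K)/K\le4\tau^2 ,
\]
and the Gaussian part has $L_2$ norm $\tau$. Adding the three norms gives $5\tau$.

Given $N_e$, the entry $T_e$ is $\tau W_e$ plus $K^{-1/2}$ times a sum of $\max(K_+,N_e)$ independent signs. Hence $1\le\E T_e^2\le1+o(1)$. By Hoeffding's inequality and (\ref{eq:bad}), all entries are at most $\log n$ in magnitude with high probability. Finally $\|g\|_\infty\le2R^{\eta-\zeta}$, so outside $\mathcal B$ we have $|L_e|=O(\sqrt KR^{\eta-\zeta})=o(R)$. Now (\ref{eq:small}) gives $|\Delta_e|\le\sqrt n$.
\end{proof}

Because of the Gaussian term, the average $\delta$ of $|\Delta_e|$ is at least $\tau/2\ge n^{-1/8}$ with high probability. So for $m\ge n^{3/2}$ we have $\max_e|\Delta_e|\le\delta\sqrt{m/\log n}$, which is the condition on the largest entry of the noise in \cite{BM}.

\section{Cumulant Bounds}\label{sec:cum}

The padding cannot do its job when $N_e>K_+$, since it would have to add a negative number of signs. It is convenient to allow this formally. The hyperbolic secant distribution is a real distribution with exponential tails and characteristic function $1/\cosh\theta$. Define a complex tensor $Y$ exactly as $T$, except that when $N_e>K_+$ we let $P_e$ be $\ii$ times a sum of $N_e-K_+$ independent hyperbolic secant variables. Then $Y=T$ outside $\mathcal B$. Given the patches, we now always have $\E\exp(\theta P_e)=(\cosh\theta)^{K_+-N_e}$.

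For $a\in\{0,\pm1\}$ we have $\exp(\theta a)=(\cosh\theta)^{a^2}(1+a\tanh\theta)$. So the counts $N_e$ cancel, and the power series $\Psi(\theta)=\log\E\exp(\sum_e\theta_eY_e)$ is
\begin{equation}\label{eq:psi}
\Psi(\theta)=\sum_e\Big(K_+\log\cosh\frac{\theta_e}{\sqrt K}+\frac{\tau^2\theta_e^2}2\Big)+J\log\Big(1+\sum_{S\ne\emptyset}\mu(S)\prod_{e\in S}\tanh\frac{\theta_e}{\sqrt K}\Big),
\end{equation}
where $S$ ranges over sets of entries and $\mu(S)=\E\prod_{e\in S}A_e$ is a moment of one patch.

We need some notation for a set $S$ of entries. Let $v(S)$ be the number of vertices it touches, and let $\rk(S)$ be the rank over $\F_2$ of the indicator vectors of its entries. Call $S$ \emph{even} if every vertex lies in an even number of its entries. The \emph{incidence graph} of $S$ joins each entry of $S$ to its $d$ vertices, and $S$ is \emph{connected} if this graph is. Averaging over the weights shows that $\mu(S)=0$ unless $S$ is even, and that in the even case $\mu(S)=\gamma^{v(S)}\E\prod_{e\in S}f(x_e)$.

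\begin{claim}\label{claim:moment}
If $S_1\cup\dots\cup S_l=U$ then $\prod_j|\mu(S_j)|\le\gamma^{v(U)}R^{|U|/2-\rk(U)}$.
\end{claim}

\begin{proof}
Split a set $S$ into two parts $S'$ and $S''$, and expand $f$ only on $S'$:
\[
\E\prod_{e\in S}f(x_e)=\sum_{(a_e)_{e\in S'}}\ \prod_{e\in S'}\hat f(a_e)\cdot\E\Big[\prod_{e\in S'}\chi_{a_e}(x_e)\prod_{e\in S''}f(x_e)\Big].
\]
Each of the $t$ coordinates of $(a_e)$ specifies a linear combination of the indicator vectors of $S'$. The last expectation is at most $1$ in magnitude, and it vanishes unless all $t$ combinations lie in the span of the indicator vectors of $S''$. This leaves $R^{|S'|-\rk(S)+\rk(S'')}$ terms. By (\ref{eq:bent}),
\[
|\mu(S)|\le\gamma^{v(S)}R^{|S'|/2-\rk(S)+\rk(S'')}.
\]
Let $U_j=S_1\cup\dots\cup S_j$, and apply this to $S=S_j$ with $S''=S_j\cap U_{j-1}$. Rank is submodular, so $\rk(S_j)-\rk(S'')\ge\rk(U_j)-\rk(U_{j-1})$. The exponents of $R$ now telescope, and $\sum_jv(S_j)\ge v(U)$.
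\end{proof}

\begin{claim}\label{claim:rank}
If $U$ is a non-empty connected union of even sets then $\rk(U)\ge v(U)-(d-2)|U|/2-1$.
\end{claim}

\begin{proof}
We use induction on $|U|$. First, no entry $e$ is a cut node of the incidence graph. Otherwise some component left by deleting $e$ would contain the vertex of $e$ in one mode and miss its vertex in another. Take an even $S\subseteq U$ that contains $e$. Within that component, the sums of the $S$-degrees in these two modes would differ by one, although both are even.

Suppose that a vertex $y$ is a cut node. Then $U$ splits into non-empty connected sets $U_1$ and $U_2$ that share only the vertex $y$. If $S\subseteq U$ is even then $S\cap U_1$ has even degree away from $y$. Its degree sums in all modes are equal, so its degree at $y$ is even too. The same holds for $U_2$. Therefore $U_1$ and $U_2$ are unions of even sets. Since even sets are exactly the linear dependencies, also $\rk(U)=\rk(U_1)+\rk(U_2)$. The claim follows by induction, using $v(U_1)+v(U_2)=v(U)+1$.

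In the remaining case the incidence graph is $2$-connected. Its nodes can then be ordered so that every node but the first has an earlier neighbor and every node but the last has a later one \cite{LEC}. Consider a vector in the $\F_2$-kernel of the adjacency matrix. Reveal its value at the first node, and for every node but the last, reveal its values at all but one of the later neighbors. Solving the kernel equations in order then determines the whole vector. With $s=|U|$ and $v=v(U)$, the graph has $s+v$ nodes and $ds$ edges, so we revealed at most $ds-(s+v)+2$ values. The kernel has dimension $s+v-2\rk(U)$, and comparing the two numbers completes the proof.
\end{proof}

Fix the entry $e_0$ that is to be predicted. For a multi-index $\alpha$ on the other entries, let $c_\alpha$ be the coefficient of $\theta_{e_0}\theta^\alpha$ in $\Psi$. Let $D=\lfloor K^{1/(4d+12)}\rfloor-1$. For a set $\Omega$ that avoids $e_0$, define
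\[
\Gamma(\Omega)=\sum_{\alpha\in\mathbb N^\Omega,\ |\alpha|\le D}\alpha!\;\tau^{-2|\alpha|}\,c_\alpha^2 .
\]

\begin{lemma}\label{lem:sum}
If (\ref{eq:m}) holds then $\E[\Gamma(\Omega)\mid e_0\notin\Omega]=O(K^{-1/2})$.
\end{lemma}

\begin{proof}
Let $k=|\alpha|+1$, and let $U$ consist of $e_0$ and the support of $\alpha$. Put $s=|U|$ and $v=v(U)$. The first sum in (\ref{eq:psi}) has no term that is linear in $\theta_{e_0}$, so only the last logarithm contributes to $c_\alpha$. Set the variables outside $U$ to zero. If $U$ is disconnected then the argument of the logarithm factors over the components, and $c_\alpha=0$.

Now expand the logarithm. Each contribution to $c_\alpha$ comes from writing $\theta_{e_0}\theta^\alpha$ as an ordered product of non-constant monomials, whose supports $S_1,\dots,S_l$ cover $U$. There are at most $k^k$ such products. The Taylor coefficients of $\tanh z$ and $\log(1+z)$ are at most $1$ in magnitude, so each contribution is at most $JK^{-k/2}\prod_j|\mu(S_j)|$. Thus $c_\alpha=0$ unless $U$ is a connected union of even sets. In that case $s\ge2$ and $v\le ds/2$, and the two claims give
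\[
|c_\alpha|\le k^k\,JK^{-k/2}\,\gamma^v\,R^{1+(d-1)s/2-v}.
\]

For given $k$, $s$ and $v$ there are at most $(dn)^{v-d}k^{d(k-1)}$ choices of $\alpha$. Indeed, we can choose the vertices outside $e_0$ and then list $k-1$ entries, using at most $k$ vertices in each mode. The support of $\alpha$ lies in $\Omega$ with probability $p^{s-1}$. Also $\alpha!\le k^k$, and since $k\le D+1$ we have
\[
k^{3k+d(k-1)}\,\tau^{-2(k-1)}\le k^3K^{(k-1)/2}.
\]
By (\ref{eq:small}), the other factors grow geometrically in $v$ with ratio $dn\gamma^2/R^2\ge2$. We bound their sum by twice the value at $v=ds/2$, and use $\gamma^d=K/J$:
\[
\sum_{v\le ds/2}(dn)^{v-d}p^{s-1}J^2K^{-k}\gamma^{2v}R^{2+(d-1)s-2v}\le\frac{2JR}{(dn)^{d/2}}\Big(\frac{p\,(dn)^{d/2}}{JR}\Big)^{s-1}K^{s-k}.
\]
By (\ref{eq:small}) we have $JR/n^{d/2}\le KR^{1-d}\le1$. By (\ref{eq:m}) the quantity in parentheses is at most $4d^{d/2}/K$. So the right hand side is at most $2(4d^{d/2}/K)^{k-1}$. Summing over $s\le k$ and then over $k$,
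\[
\E[\Gamma(\Omega)\mid e_0\notin\Omega]\le\sum_{k\ge2}2k^4\Big(\frac{4d^{d/2}}{\sqrt K}\Big)^{k-1}=O(K^{-1/2}).\qedhere
\]
\end{proof}

The next lemma is the bound of Schramm and Wein \cite{SW}, with an extra step to pass from $Y$ back to $T$.

\begin{lemma}\label{lem:corr}
Fix a set $\Omega$ that avoids $e_0$. If $F$ is a real polynomial of degree at most $D$ in the entries in $\Omega$ and $\E F(T)^2=1$, then $|\E T_{e_0}F(T)|\le2\sqrt{\Gamma(\Omega)}+1/n$.
\end{lemma}

\begin{proof}
Comparing coefficients in $\partial_{e_0}\exp\Psi=(\partial_{e_0}\Psi)\exp\Psi$ gives
\[
\E Y_{e_0}F(Y)=\sum_{\alpha\in\mathbb N^\Omega,\ |\alpha|\le D}c_\alpha\E\partial^\alpha F(Y).
\]
Let $H_\alpha$ be the monic Hermite polynomials, and let $G=\sum_\alpha c_\alpha\tau^{-|\alpha|}H_\alpha(W)$, summed over the same range. Then $\E G^2=\Gamma(\Omega)$. By Gaussian integration by parts, the identity above says that $\E[(Y_{e_0}-G)F(Y)]=0$. Since $T=Y$ outside $\mathcal B$,
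\begin{equation}\label{eq:diff}
\E[(T_{e_0}-G)F(T)]=\E\Big[\mathbf 1_{\mathcal B}\big((T_{e_0}-G)F(T)-(Y_{e_0}-G)F(Y)\big)\Big].
\end{equation}

A crude bound on $F$ is enough to control this. The entries of $T-\tau W$ are always at most $n^{O(1)}$ in magnitude, and some realization $T^0$ of this tensor has $\E_WF(T^0+\tau W)^2\le1$. So the coefficients of $w\mapsto F(T^0+\tau w)$ in the orthonormal Hermite basis are at most $1$ in magnitude, and there are $n^{O(D)}$ of them. By the three-term recurrence, the orthonormal Hermite polynomial of degree $j$ is at most $(1+|z|)^j$ in magnitude at any $z\in\mathbb C$. Hence $|F(z)|\le n^{O(D)}(1+\|z\|_\infty)^D$ for every complex tensor $z$.

Now condition on the patches. This determines whether $\mathcal B$ occurs and leaves the law of $G$ unchanged. Every entry of $T$ and of $Y$ has conditional $L_j$ norm at most $jn^{O(1)}$. By Cauchy--Schwarz, (\ref{eq:diff}) is at most $\Pr[\mathcal B]\,n^{O(D)}(1+\sqrt{\Gamma(\Omega)})$ in magnitude. Since $D\log n=o(\sqrt K)$, the bound (\ref{eq:bad}) gives $\Pr[\mathcal B]\,n^{O(D)}\le1/n$. Finally $|\E GF(T)|\le\sqrt{\Gamma(\Omega)}$.
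\end{proof}

\subsection*{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:q}}

\begin{proof}
Take $T$ from Definition~\ref{def:T}. Lemma~\ref{lem:close} gives (a) and (b), with the $q$th moment of the noise. Let $X$ be an estimator of degree at most $D$, and fix a set $\Omega$ that avoids $e_0$. By Lemma~\ref{lem:corr}, the projection of $T_{e_0}$ onto the polynomials of degree at most $D$ in the observed entries has norm at most $2\sqrt{\Gamma(\Omega)}+1/n$. Hence
\[
\E(X_{e_0}-T_{e_0})^2\ge\E T_{e_0}^2-8\Gamma(\Omega)-2/n^2 .
\]
We average over $\Omega$ and apply Lemma~\ref{lem:sum}. Since $K$ and $D$ are both $n^{\Omega(1)}$, the conclusion of (c) holds for a small enough $c$ whenever $m\le n^{d/2}rR_*^{1-\eta}$.

For Theorem~\ref{thm:main} we take $\eta=7/8$ from Lemma~\ref{lem:78}, which gives
\[
R_*^{1-\eta}=\min\big\{r^{1/7},\ (n^{d/2}/r)^{1/(8d-7)}\big\}.
\]
For Theorem~\ref{thm:q} we take $\eta$ from Lemma~\ref{lem:q}, and use that $R_*^{1-\eta}=n^{\Omega(1)}$.
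\end{proof}

\section{Upper Bounds for Noise of Bounded Mean Square}\label{sec:upper}

The low rank part of our hard tensor has a very large Frobenius norm. The hypotheses of Theorem~\ref{thm:upper} rule this out, since they give $\|L\|_F^2\le8n^d$, and this is all that the algorithm needs.

We will use the following bound of Tropp \cite{Tr}. Let $S_i$ be independent, centered random matrices whose dimensions are polynomial in $n$, and let $\nu=\max(\|\sum_i\E S_iS_i^T\|,\|\sum_i\E S_i^TS_i\|)$. Then
\begin{equation}\label{eq:tropp}
\E\Big\|\sum_iS_i\Big\|^2=O\Big(\nu\log n+\log^2n\cdot\E\max_i\|S_i\|^2\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm minimizes $\sum_{e\in\Omega}|X_e-T_e|$ over a convex set $\mathcal C$ that contains $L$. Let $Z$ have independent random signs on $\Omega$ and zeros elsewhere. Symmetrization and contraction \cite{LT} bound the error in terms of the Rademacher complexity:
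\begin{equation}\label{eq:rad}
\E\err(X)\le\delta+\frac2m\E\sup_{X'\in\mathcal C}\langle Z,X'\rangle .
\end{equation}
For $d=2$, let $\mathcal C$ be the nuclear norm ball of radius $3n\sqrt r$. The supremum is $3n\sqrt r\,\|Z\|$, and (\ref{eq:tropp}) gives $\E\|Z\|^2=O(pn\log n+\log^2n)$. This proves the matrix case.

For $d=3$, let $\mathcal C$ consist of the tensors $X_{ijk}=\langle u_i,w_{jk}\rangle$, where the vectors satisfy
\[
\sum_i\|u_i\|^2\le8n^3,\qquad\sum_{j,k}\|w_{jk}\|^2\le r^2,
\]
and the matrix $M_{(j,j'),(k,k')}=\langle w_{jk},w_{j'k'}\rangle$ has nuclear norm at most $r$. These constraints on the Gram matrix form a semidefinite program of polynomial size. To see that $L\in\mathcal C$, let $\Pi$ and $\Pi'$ project onto the spans of its second and third factors. Take $u_i$ to be the $i$th slice of $L$, and $w_{jk}$ to be the tensor product of column $j$ of $\Pi$ and column $k$ of $\Pi'$. Then $M$ has rank one and nuclear norm $\|\Pi\|_F\|\Pi'\|_F\le r$.

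Let $B_{(j,j'),(k,k')}=\sum_iZ_{ijk}Z_{ij'k'}$ when $(j,k)\ne(j',k')$, and let the other entries of $B$ be zero. For $X\in\mathcal C$, Cauchy--Schwarz gives
\[
\langle Z,X\rangle^2\le8n^3\sum_i\Big\|\sum_{j,k}Z_{ijk}w_{jk}\Big\|^2\le8n^3\Big(r^2\max_{j,k}\sum_iZ_{ijk}^2+r\|B\|\Big).
\]
The maximum has expectation $O(pn+\log n)$. Decoupling \cite[Section 6.1]{V} gives $\E\|B\|\le4\E\|\sum_iZ_i\otimes Z_i'\|$, where $Z_i$ is the $i$th slice of $Z$ and $Z'$ is an independent copy of $Z$. Applying (\ref{eq:tropp}) to the block diagonal matrix with blocks $Z_i$ gives $\E\max_i\|Z_i\|^2=O(pn\log n+\log^2n)$. Applying it again to the matrices $Z_i\otimes Z_i'$, for which $\nu=n(pn)^2$, and using $pn^{3/2}\ge1$, we get $\E\|B\|=O(pn^{3/2}\log^3n)$. Therefore
\[
\frac1{m^2}\E\sup_{X\in\mathcal C}\langle Z,X\rangle^2=O\Big(\frac{nr^2}m+\frac{n^3r^2\log n}{m^2}+\frac{n^{3/2}r\log^3n}m\Big).
\]
Since $r\le\sqrt n$ and $m\ge n^{3/2}r$, the last term dominates, and (\ref{eq:rad}) completes the proof.
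\end{proof}

\end{document}
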